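# Tensorization of quantum chi-square strong data processing inequalities: PPT channels and the co-Schwarz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Lu proved that the strong data processing inequality (SDPI) constant of the quantum $\chi^2_\kappa$ divergence tensorizes for quantum-classical channels whenever $\kappa\ge\kappa_{1/2}$. For general channels this is false. We ask how far from classical the channels may be, in finite dimensions and with full-rank reference states. Among classes of channel–state pairs that are closed under tensor products and under pre- and post-processing, there is a largest one on which tensorization holds for all $\kappa\ge\kappa_{1/2}$. It is defined by a Kadison–Schwarz inequality with one product reversed, and it contains every PPT channel. On this class tensorization also holds for all $\kappa\le\kappa_{1/2}$. For arbitrary $\kappa$ it holds up to a factor $2$, whatever the number of channels, and this factor is optimal. Copies of any pair outside the class can be processed into qubit channels that violate tensorization by an arbitrarily large factor, for suitably chosen $\kappa$. For the smallest and the largest weight $\kappa$, we also characterize by a semidefinite program the pairs that tensorize with every other pair.

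## 1 Introduction

Strong data processing inequalities measure how much distinguishability a noisy channel destroys. We study them for the quantum $\chi^2_\kappa$ divergences [1, 2]. Let $\mathcal K$ be the set of operator monotone decreasing functions $\kappa:(0,\infty)\to(0,\infty)$ with $\kappa(1)=1$ and $x\kappa(x)=\kappa(1/x)$. For a state $\sigma>0$ put
$$\Omega_\sigma^\kappa=R_\sigma^{-1}\kappa(L_\sigma R_\sigma^{-1}),\qquad \chi^2_\kappa(\rho\|\sigma)=\operatorname{Tr}\big[(\rho-\sigma)\,\Omega^\kappa_\sigma(\rho-\sigma)\big],$$
where $L_\sigma$ and $R_\sigma$ denote left and right multiplication.

A *pair* $P=(\mathcal E,\sigma)$ consists of a quantum channel between matrix algebras, possibly of different sizes, and a state with $\sigma>0$ and $\mathcal E(\sigma)>0$. Its SDPI constant is
$$\eta_\kappa(P)=\sup_{\rho\ne\sigma}\frac{\chi^2_\kappa(\mathcal E(\rho)\|\mathcal E(\sigma))}{\chi^2_\kappa(\rho\|\sigma)}.$$
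Tensor products of pairs are taken componentwise. *Tensorization* is the identity
$$\eta_\kappa(P_1\otimes\cdots\otimes P_N)=\max_j\eta_\kappa(P_j).\tag{1}$$

For classical channels, (1) always holds [3, 4]. Cao and Lu [5] proved it for all quantum channels when $\kappa$ is $\kappa_{1/2}(x)=x^{-1/2}$, and for quantum-classical (QC) channels when $\kappa\ge\kappa_{1/2}$. Cao [6] showed that the second statement needs some restriction on the channels. This raises our question: *which property of QC channels is responsible for tensorization, and what is the largest class of channels that shares it?*

Individual pairs can satisfy (1) for trivial reasons, as the identity channel does, so we consider classes that are stable under the usual operations. A *processing* of $(\mathcal E,\sigma)$ is a pair $(\mathcal D\circ\mathcal E\circ\mathcal C,\tau)$, where $\mathcal C,\mathcal D$ are channels and $\mathcal C(\tau)=\sigma$. A class of pairs is *closed* if it is stable under tensor products and processing.

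Call $(\mathcal E,\sigma)$ *co-Schwarz* if
$$\operatorname{Tr}\big[\sigma\,\mathcal E^\dagger(X)^\dagger\mathcal E^\dagger(X)\big]\le\operatorname{Tr}\big[\mathcal E(\sigma)\,XX^\dagger\big]\qquad\text{for all }X.\tag{2}$$
With $X^\dagger X$ on the right, this would hold for every channel by the Kadison–Schwarz inequality. Our main result says that (2) answers the question.

**Theorem 1.** *Let $P_1,\dots,P_N$ be pairs and let $\kappa\in\mathcal K$.*

*(i) If every $P_j$ is co-Schwarz, and either $\kappa\ge\kappa_{1/2}$ or $\kappa\le\kappa_{1/2}$ on $(0,\infty)$, then (1) holds.*

*(ii) If all but at most one of the $P_j$ are co-Schwarz, then*
$$\max_j\eta_\kappa(P_j)\le\eta_\kappa(P_1\otimes\cdots\otimes P_N)\le2\max_j\eta_\kappa(P_j).$$
*No constant smaller than $2$ works for all $\kappa$, even for two copies of a PPT qutrit channel. If all but at most one of the channels are entanglement-breaking, then (1) holds.*

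*(iii) Conversely, suppose that $P$ is not co-Schwarz, and let $M\ge1$. Then there are a qubit-to-qubit processing $Q$ of a tensor power of $P$, and a weight $\kappa\ge\kappa_{1/2}$ in $\mathcal K$, such that*
$$\eta_\kappa(Q\otimes Q)>M\,\eta_\kappa(Q).$$
*The same statement holds with $\kappa\le\kappa_{1/2}$.*

Here a channel is PPT if its composition with the transpose is completely positive. By Lemma 6, the co-Schwarz pairs form a closed class that contains every pair whose channel is PPT. Theorem 1 shows that this class cannot be enlarged.

**Corollary 2.** *For a closed class of pairs, the following are equivalent.*

*(a) Every member is co-Schwarz.*

*(b) Identity (1) holds on the class for all $\kappa\ge\kappa_{1/2}$.*

*(c) Identity (1) holds on the class for all $\kappa\le\kappa_{1/2}$.*

*(d) There is $M<\infty$ such that $\eta_\kappa(P\otimes P)\le M\eta_\kappa(P)$ for all members $P$ and all $\kappa\in\mathcal K$.*

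**Remark.**

(i) Part (i) covers the weights $\kappa_\alpha(x)=\frac12(x^{-\alpha}+x^{\alpha-1})$, $0\le\alpha\le1$, including the largest weight $\kappa_{\max}(x)=\frac{1+x}{2x}$. It also covers the Bogoliubov–Kubo–Mori weight, the Wigner–Yanase weight and the smallest (Bures) weight $\kappa_{\min}(x)=\frac2{1+x}$.

(ii) In part (i), one can neither drop the condition on $\kappa$ nor allow an exceptional factor; see §5.2.

(iii) The weight in part (iii) depends on $P$ and $M$. We make no maximality claim for a single fixed weight.

The positive results are proved in the Heisenberg picture, where each weight corresponds to an operator mean of two covariance forms. Condition (2) gives two different bounds for a product channel, and their geometric mean yields part (i). For the converse, we amplify a violation of (2) by taking tensor powers, and then transfer it to a pair of almost pure qubits.

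### Related work

The closest results are the QC theorem of [5] and the amplitude-damping counterexample of [6] for $\kappa_{\max}$ and nearby $\kappa_\alpha$. From [5] we borrow the reduction to doubly centered observables and the idea of using the Petz map. The Heisenberg formulation and its treatment by operator means go back to Petz [1], and George and Tomamichel [7] develop that formulation for SDPI constants. For the relative entropy, tensorization results with reference systems and for special channels are given in [8, 9].

Inequality (2) itself is known in entanglement theory. For the state obtained by applying $\mathcal E$ to half of a purification of $\sigma$, it is the Hillery–Zubairy condition $|\langle A\otimes B\rangle|^2\le\langle A^\dagger A\rangle\langle B^\dagger B\rangle$, imposed for all local operators $A,B$. PPT states are known to satisfy this condition [10, 11]. The intermediate forms $c$ used below resemble those in covariance matrix criteria for separability [12, 13]. Asking which channels behave well with every partner is analogous to Shor's additivity theorem for entanglement-breaking channels [14].

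### Contribution

(i) We extend the QC theorem of [5] to the largest possible closed class, and we find the optimal constant on that class when all weights are allowed (Theorem 1).

(ii) For $\kappa_{\min}$ and $\kappa_{\max}$, we compute the worst-case SDPI constant of $P\otimes P'$ for a given $P$ and a given bound on the constant of $P'$. This decides whether $P$ tensorizes with every pair (Theorem 9).

(iii) We evaluate both criteria for the qubit depolarizing channel. We also show that, for $\kappa_{\min}$, a PPT channel can violate (1) with a suitable partner, although it never does so with another PPT channel.

Section 2 collects preliminary facts. Section 3 proves Theorem 1, except for the optimality of the factor $2$. Section 4 treats arbitrary partners. Section 5 contains the examples, including that optimality, and Section 6 concludes.

## 2 Preliminaries

**Notations.** We write $\mathbb M_n$ for the $n\times n$ matrices and $E_{jk}=|j\rangle\langle k|$. A *form* is a positive semidefinite Hermitian form $u$, with values $u[X]$. We identify it with an operator once an inner product is fixed, and we write $T^\dagger uT$ for its pull-back under $T$.

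Bold letters denote couples of forms, $\mathbf u=(u_+,u_-)$, and $\mathbf u\otimes\mathbf v=(u_+\otimes v_+,\,u_-\otimes v_-)$. A formula containing $\pm$ stands for two formulas, one with all upper signs and one with all lower signs.

For a pair $P=(\mathcal E,\sigma)$ we put $\omega=\mathcal E(\sigma)$ and $\|A\|_\sigma^2=\operatorname{Tr}[A^\dagger\Omega_\sigma^\kappa(A)]$. If $\sigma$ is diagonal with entries $\sigma_j$, the matrix units are orthogonal for this norm, and
$$\|E_{jk}\|_\sigma^2=\|E_{kj}\|_\sigma^2=\kappa(\sigma_j/\sigma_k)/\sigma_k.\tag{3}$$
By the eigenvalue formula [5, Lemma 10],
$$\eta_\kappa(P)=\max\big\{\|\mathcal E(A)\|_\omega^2/\|A\|_\sigma^2:\ A\ne0,\ \operatorname{Tr}A=0\big\},\tag{4}$$
where $A$ need not be Hermitian. For a one-dimensional input we set $\eta_\kappa=0$.

### 2.1 Operator means

Let $m_\kappa$ be the symmetric Kubo–Ando mean with representing function $f=1/\kappa$:
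$$m_\kappa(u,v)=u^{1/2}f(u^{-1/2}vu^{-1/2})u^{1/2},$$
extended to singular $u,v$ by continuity from above. The weights $\kappa_{\min}$, $\kappa_{1/2}$ and $\kappa_{\max}$ give the arithmetic, geometric and harmonic means $\mathsf A$, $\mathsf G$ and $\mathsf H$. We use the following standard properties [15].

- **(M1)** $m_\kappa$ is monotone in both arguments and positively homogeneous, and $m_\kappa(u,u)=u$.
- **(M2)** $T^\dagger m_\kappa(u,v)T\le m_\kappa(T^\dagger uT,T^\dagger vT)$ for every linear map $T$, with equality for invertible $T$. In particular, the mean of two forms does not depend on the inner product.
- **(M3)** $m_\kappa$ respects direct sums, and $m_\kappa(c\otimes u,c\otimes v)=c\otimes m_\kappa(u,v)$.
- **(M4)** $\mathsf H\le m_\kappa\le\mathsf A$. If $\kappa\le\kappa_{1/2}$, then $\mathsf G\le m_\kappa$.
- **(M5)** $\mathsf G(\mathbf u\otimes\mathbf v)=\mathsf G(\mathbf u)\otimes\mathsf G(\mathbf v)$ and $\mathsf G(\mathsf A(\mathbf u),\mathsf H(\mathbf u))=\mathsf G(\mathbf u)$.

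### 2.2 Covariance formalism of SDPI constants

Let $V_\sigma=\{Y:\operatorname{Tr}\sigma Y=0\}$. On this space define
$$s_+[Y]=\operatorname{Tr}\sigma Y^\dagger Y,\qquad s_-[Y]=\operatorname{Tr}\sigma YY^\dagger.$$
Define $b_\pm$ on $V_\omega$ in the same way, using $\omega$. Let $T:V_\omega\to V_\sigma$ be the restriction of $\mathcal E^\dagger$, and put $a_\pm=T^\dagger s_\pm T$. The Kadison–Schwarz inequality gives $a_\pm\le b_\pm$. Objects attached to a second pair $P'$ carry primes.

**Lemma 3.** *$\eta_\kappa(P)$ is the least $\eta\ge0$ such that $T^\dagger m_\kappa(\mathbf s)T\le\eta\,m_\kappa(\mathbf b)$.*

*Proof.* The state $\sigma$ is $\Omega_\sigma^\kappa$-orthogonal to the traceless matrices. Hence, by (4), $\eta_\kappa(P)$ is the squared norm of the map $A\mapsto\mathcal E(A)-\omega\operatorname{Tr}A$. Its Hilbert–Schmidt adjoint has the same norm with respect to the dual norms, which are given by $(\Omega_\omega^\kappa)^{-1}$ and $(\Omega_\sigma^\kappa)^{-1}$. This adjoint annihilates $I$ and equals $T$ on $V_\omega$.

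Now $(\Omega^\kappa_\sigma)^{-1}=m_\kappa(R_\sigma,L_\sigma)$, and the decomposition $\mathbb CI\oplus V_\sigma$ is orthogonal for the forms of both $R_\sigma$ and $L_\sigma$. By (M2) and (M3), it is orthogonal for $(\Omega^\kappa_\sigma)^{-1}$, whose restriction to $V_\sigma$ is $m_\kappa(\mathbf s)$. The same holds for $\omega$. ∎

For two pairs, put
$$\Xi=(T\otimes T')^\dagger\,m_\kappa(\mathbf s\otimes\mathbf s')\,(T\otimes T').$$
Let $\xi_\kappa(P,P')$ be the least $\lambda\ge0$ such that $\Xi\le\lambda\,m_\kappa(\mathbf b\otimes\mathbf b')$. The next lemma is the Heisenberg form of [5, Lemma 15].

**Lemma 4.** $\eta_\kappa(P\otimes P')=\max\{\eta_\kappa(P),\eta_\kappa(P'),\xi_\kappa(P,P')\}$.

*Proof.* The decomposition
$$V_{\sigma\otimes\sigma'}=(V_\sigma\otimes I)\oplus(I\otimes V_{\sigma'})\oplus(V_\sigma\otimes V_{\sigma'})$$
is orthogonal for both covariance forms. On the three summands these forms are $\mathbf s$, $\mathbf s'$ and $\mathbf s\otimes\mathbf s'$. The output space decomposes in the same way, and $\mathcal E^\dagger\otimes\mathcal E'^\dagger$ acts as $T\oplus T'\oplus(T\otimes T')$. Apply Lemma 3 and (M3). ∎

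### 2.3 Duality

Let $\Gamma_\sigma(X)=\sigma^{1/2}X\sigma^{1/2}$, and let $\mathcal R=\Gamma_\sigma\circ\mathcal E^\dagger\circ\Gamma_\omega^{-1}$ be the Petz map. The *dual pair* is $\hat P=(\mathcal R,\omega)$. Duality is an involution and commutes with tensor products. It reverses compositions, so it sends processings of $P$ to processings of $\hat P$.

The *dual weight* $\hat\kappa(x)=1/(x\kappa(x))=1/\kappa(1/x)$ belongs to $\mathcal K$. We have $\kappa\ge\kappa_{1/2}$ if and only if $\hat\kappa\le\kappa_{1/2}$.

**Lemma 5.** $\eta_{\hat\kappa}(\hat P)=\eta_\kappa(P)$.

*Proof.* From the definitions, $\Gamma_\sigma\Omega_\sigma^{\hat\kappa}\Gamma_\sigma=(\Omega^\kappa_\sigma)^{-1}$, and similarly for $\omega$. Substitute $A=\Gamma_\omega(X)$, with $X\in V_\omega$, into (4) for $\hat P$ and $\hat\kappa$. The quotient becomes $m_\kappa(\mathbf s)[TX]/m_\kappa(\mathbf b)[X]$, and Lemma 3 applies. ∎

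### 2.4 Basic properties of co-Schwarz pairs

Let $\beta(P)$ be the largest ratio of the left side of (2) to the right side. With the operator norm induced by the Hilbert–Schmidt norm,
$$\beta(P)=\big\|R_\sigma^{1/2}\,\mathcal E^\dagger\,L_\omega^{-1/2}\big\|^2=\max\Big\{1,\ \max_{0\ne X\in V_\omega}\frac{a_+[X]}{b_-[X]}\Big\}.\tag{5}$$
The second equality follows by splitting off $\mathbb CI$. Thus $P$ is co-Schwarz exactly when $\beta(P)=1$, that is, when $a_+\le b_-$. Replacing $X$ by $X^\dagger$ then gives $a_-\le b_+$. So a co-Schwarz pair satisfies all four inequalities
$$a_\pm\le b_+,\qquad a_\pm\le b_-.\tag{6}$$

**Lemma 6.** *We have $\beta(P\otimes P')=\beta(P)\beta(P')$ and $\beta(\hat P)=\beta(P)$. Processing does not increase $\beta$. If $\mathcal E$ is PPT, then $\beta(P)=1$.*

*Proof.* The operator in (5) factorizes over tensor products. For $\hat P$ it is $L_\omega^{-1/2}\mathcal E R_\sigma^{1/2}$, the adjoint of the operator for $P$. This proves the two identities.

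For a processing, put $X_1=\mathcal D^\dagger(X)$ and $Y=\mathcal E^\dagger(X_1)$. The Kadison–Schwarz inequalities for $\mathcal C^\dagger$ and $\mathcal D^\dagger$ give
$$\operatorname{Tr}\tau\,\mathcal C^\dagger(Y)^\dagger\mathcal C^\dagger(Y)\le\operatorname{Tr}\sigma Y^\dagger Y\le\beta(P)\operatorname{Tr}\omega X_1X_1^\dagger\le\beta(P)\operatorname{Tr}\mathcal D(\omega)XX^\dagger.$$

If $\mathcal E$ is PPT, then $Z\mapsto\mathcal E^\dagger(Z^{\mathsf T})$ is unital and completely positive. Its Kadison–Schwarz inequality at $Z=X^{\mathsf T}$ reads $\mathcal E^\dagger(X)^\dagger\mathcal E^\dagger(X)\le\mathcal E^\dagger(XX^\dagger)$, which implies (2). ∎

## 3 Proof of Theorem 1

**Setting up.** Lemma 4 gives "$\ge$" in (1) for all pairs. The upper bounds rest on the following estimate.

**Lemma 7.** *If a form $c$ on $V_\omega$ satisfies $a_\pm\le c$, then for every pair $P'$ and every $\kappa\in\mathcal K$,*
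$$\Xi\le\eta_\kappa(P')\;c\otimes m_\kappa(\mathbf b').$$

*Proof.* By (M2), (M1) and (M3),
$$(T\otimes1)^\dagger m_\kappa(\mathbf s\otimes\mathbf s')(T\otimes1)\le m_\kappa(\mathbf a\otimes\mathbf s')\le c\otimes m_\kappa(\mathbf s').$$
Pull this back under $1\otimes T'$ and apply Lemma 3. ∎

**Part (I): Exact tensorization.** By Lemma 6 and induction, it suffices to treat two co-Schwarz pairs $P,P'$. By Lemmas 5 and 6, we may assume $\kappa\le\kappa_{1/2}$. Write $\eta=\eta_\kappa(P)$ and $\eta'=\eta_\kappa(P')$.

By (6) and (M1), $a_\pm=\mathsf H(a_\pm,a_\pm)\le\mathsf H(\mathbf b)$. Apply Lemma 7 with $c=\mathsf H(\mathbf b)$, and then again with the roles of the two pairs exchanged. Since $m_\kappa\le\mathsf A$, we obtain
$$\Xi\le\eta'\,\mathsf H(\mathbf b)\otimes\mathsf A(\mathbf b'),\qquad\Xi\le\eta\,\mathsf A(\mathbf b)\otimes\mathsf H(\mathbf b').$$
Take the geometric mean of these two inequalities. By (M1), (M5) and (M4),
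$$\Xi\le\sqrt{\eta\eta'}\;\mathsf G(\mathbf b)\otimes\mathsf G(\mathbf b')=\sqrt{\eta\eta'}\;\mathsf G(\mathbf b\otimes\mathbf b')\le\sqrt{\eta\eta'}\;m_\kappa(\mathbf b\otimes\mathbf b').$$
Hence $\xi_\kappa(P,P')\le\sqrt{\eta\eta'}\le\max\{\eta,\eta'\}$, and Lemma 4 proves (i).

**Part (II): Arbitrary weights.** Suppose that $a_\pm\le c\le\gamma b_\pm$ for some form $c$ and some $\gamma\ge1$. By (M3) and (M1), $c\otimes m_\kappa(\mathbf b')\le\gamma\,m_\kappa(\mathbf b\otimes\mathbf b')$. Lemmas 7 and 4 then give, for every $P'$,
$$\eta_\kappa(P\otimes P')\le\max\{\eta_\kappa(P),\ \gamma\,\eta_\kappa(P')\}.\tag{7}$$

If $P$ is co-Schwarz, (6) allows the choice $c=a_++a_-$ and $\gamma=2$.

If $\mathcal E$ is entanglement-breaking, write $\mathcal E(\rho)=\sum_k\operatorname{Tr}(F_k\rho)\rho_k$ with a POVM $(F_k)$ and states $\rho_k$ [16]. Put
$$c[X]=\sum_k\operatorname{Tr}(\sigma F_k)\,|\operatorname{Tr}\rho_kX|^2.$$
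The Kadison–Schwarz inequality for $(x_k)\mapsto\sum_kx_kF_k$ gives $a_\pm\le c$. The Cauchy–Schwarz inequality for each $\rho_k$ gives $c\le b_\pm$. So here $\gamma=1$.

Now list the exceptional pair, if there is one, as $P_1$. The product $P=P_2\otimes\cdots\otimes P_N$ is again co-Schwarz, respectively entanglement-breaking. Taking $P'=P_1$ in (7),
$$\eta_\kappa(P_1\otimes\cdots\otimes P_N)\le\max\{\gamma\,\eta_\kappa(P_1),\ \eta_\kappa(P_2\otimes\cdots\otimes P_N)\}.$$
Induction gives the bound $\gamma\max_j\eta_\kappa(P_j)$. The optimality of $2$ is proved in §5.2.

**Part (III): The converse.** It suffices to find $Q$ and a weight $\kappa\ge\kappa_{1/2}$. The other statement follows by applying this to $\hat P$ and passing to $\hat Q$ and $\hat\kappa$.

*Step 1: Amplification.* Choose $\ell$ such that $\Lambda:=\beta(P)^\ell>640M$. By (5) and Lemma 6, the pair $P^{\otimes\ell}$ has a centered $X_0$ with $b_-[X_0]=1$ and $a_+[X_0]=\Lambda$. For the rest of the proof, let $(\mathcal E,\sigma)=P^{\otimes\ell}\otimes P^{\otimes\ell}$, and put
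$$X=\frac{X_0\otimes I-I\otimes X_0}{\sqrt2},\qquad Y=\frac{\mathcal E^\dagger(X)}{\sqrt\Lambda}.$$
Then $\operatorname{Tr}\omega X=\operatorname{Tr}\sigma Y=0$ and $\operatorname{Tr}\omega XX^\dagger=\operatorname{Tr}Y\sigma Y^\dagger=1$. Exchanging the two tensor factors commutes with $\mathcal E$, fixes $\sigma$, and changes the signs of $X$ and $Y$.

*Step 2: Encoding and decoding.* For $p,q>0$ put $\tau_p=\operatorname{diag}(1,p)/(1+p)$ and $\delta=q/(1+q)$. Define maps on $\mathbb M_2$ by their Choi matrices, with $j,k\in\{0,1\}$:
$$[\mathcal C(E_{jk})]=\begin{pmatrix}(1+p)\sigma-pY\sigma Y^\dagger&\frac12\sigma Y^\dagger\\ \frac12Y\sigma&Y\sigma Y^\dagger\end{pmatrix},\qquad[\mathcal D^\dagger(E_{jk})]=\begin{pmatrix}I-\delta XX^\dagger&\frac{\sqrt\delta}2X^\dagger\\ \frac{\sqrt\delta}2X&\delta XX^\dagger\end{pmatrix}.$$
For small $p$ and $q$, the upper left blocks dominate $\sigma/4$ and $I/4$ respectively, so both matrices are positive semidefinite. The map $\mathcal C$ preserves the trace, and $\mathcal D^\dagger$ is unital. Moreover $\mathcal C(\tau_p)=\sigma$ and $\mathcal D(\omega)=\tau_q$. Hence $Q=(\mathcal G,\tau_p)$, with $\mathcal G=\mathcal D\circ\mathcal E\circ\mathcal C$, is a processing with output state $\tau_q$.

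In both Choi matrices, the diagonal blocks are even under the exchange and the off-diagonal blocks are odd. Therefore $\mathcal G$ preserves both the diagonal and the off-diagonal matrices:
$$\mathcal G(E_{01})=g_1E_{01}+g_2E_{10},\qquad\mathcal G(E_{11}-E_{00})=\delta h\,(E_{11}-E_{00}).$$
Here $h=\operatorname{Tr}[XX^\dagger\,\mathcal E(\mathcal C(E_{11}-E_{00}))]$ does not depend on $q$, and
$$g_1=\tfrac{\sqrt\delta}4\operatorname{Tr}\big[\mathcal E^\dagger(X)\,\sigma Y^\dagger\big]=\tfrac14\sqrt{\delta\Lambda}.$$
Put $g=\max\{|g_1|,|g_2|\}$, so that $(1+q)g^2\ge q\Lambda/16$. By (3) and (4),
$$\eta_\kappa(Q)\le\max\Big\{4g^2\,\frac{(1+q)\kappa(q)}{(1+p)\kappa(p)},\ \frac{h^2pq}{(1+p)^2}\Big\}.\tag{8}$$
The image of $E_{01}\otimes E_{01}$ under $\mathcal G\otimes\mathcal G$ has orthogonal components $g_1^2E_{01}\otimes E_{01}$ and $g_2^2E_{10}\otimes E_{10}$, among others. Thus
$$\eta_\kappa(Q\otimes Q)\ge g^4\,\frac{(1+q)^2\kappa(q^2)}{(1+p)^2\kappa(p^2)}.\tag{9}$$

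*Step 3: Choice of the weight.* Let
$$\varphi_p(x)=\frac{1+p}2\Big(\frac1{x+p}+\frac1{1+px}\Big),\qquad\kappa=\frac{\varphi_p+\hat\varphi_p}2.$$
Both functions belong to $\mathcal K$, and $\kappa\ge(\varphi_p\hat\varphi_p)^{1/2}=\kappa_{1/2}$.

For fixed $p$, we have $x\kappa(x)\to1/(2\varphi_p(0))>0$ as $x\to0$. So the first term of (8) is the larger one for small $q$, and $q\kappa(q^2)/\kappa(q)\to1$. Dividing (9) by (8) gives
$$\liminf_{q\to0}\frac{\eta_\kappa(Q\otimes Q)}{\eta_\kappa(Q)}\ge\frac\Lambda{64}\cdot\frac{\kappa(p)}{(1+p)\kappa(p^2)}.$$
As $p\to0$,
$$\varphi_p(p)\sim\frac1{4p},\qquad\hat\varphi_p(p)\to4,\qquad\varphi_p(p^2)\sim\frac1{2p},\qquad\hat\varphi_p(p^2)\sim\frac2p.$$
Hence $\kappa(p)/\kappa(p^2)\to1/10$, and the lower bound tends to $\Lambda/640>M$. Choosing first $p$ and then $q$ small proves (iii). ∎

## 4 Tensorization with an arbitrary partner

We now fix a single pair and let its partner range over all pairs. In this section $\kappa=\kappa_{\min}$, and we drop the subscript. Since $m_\kappa$ is the arithmetic mean, $\eta(P)$ and $\xi(P,P')$ are the least constants in
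$$a_++a_-\le\eta\,(b_++b_-),\qquad\sum_\pm a_\pm\otimes a'_\pm\le\xi\sum_\pm b_\pm\otimes b'_\pm.$$

**Definition 8.** For $t\in(0,1]$ and $\theta=(1-t)/t$, let
$$K_P(t)=\min\big\{\lambda\ge0:\ a_\pm\le\lambda(b_\pm+\theta c)\ \text{ for some form $c$ with }0\le c\le b_\pm\big\}.$$
In the variables $\lambda$ and $\lambda c$, this is a semidefinite program involving only $P$.

**Theorem 9.** *Let $\kappa=\kappa_{\min}$. For every pair $P$ and every $t\in(0,1]$,*
$$\sup\{\eta(P\otimes P'):\ \eta(P')\le t\}=\max\{\eta(P),\ t,\ K_P(t)\},\tag{10}$$
*where $P'$ ranges over pairs of all finite dimensions. In particular, $P$ satisfies (1) with every partner if and only if there is a form $c$ such that*
$$0\le c\le b_\pm,\qquad a_\pm\le\eta(P)\,b_\pm+(1-\eta(P))\,c.\tag{11}$$

By Lemma 5, the same statements hold for $\kappa_{\max}$ if the forms $a_\pm,b_\pm$ are taken from $\hat P$.

To prove (10), we must turn a dual solution of the semidefinite program into a channel. The next lemma does this, and we prove it at the end of the section.

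**Lemma 10.** *Let $u_\pm,v_\pm$ be forms on $\mathbb C^d$ with $u_\pm\le v_\pm$, $v_\pm>0$ and $u_++u_-\le t'(v_++v_-)$. Then there are a channel $\mathcal E'$, a pure state $\sigma'$ with $\omega'=\mathcal E'(\sigma')>0$, and a linear map $\iota:\mathbb C^d\to V_{\omega'}$, such that the forms defined as in §2.2 satisfy*
$$\iota^\dagger a'_\pm\iota=u_\pm,\qquad\iota^\dagger b'_\pm\iota=v_\pm,\qquad a'_++a'_-\le t'(b'_++b'_-).$$

*Proof of Theorem 9.*

*Step (I): Upper bound.* If $\eta(P')\le t$, then $\theta(a'_++a'_-)\le\sum_\pm(b'_\pm-a'_\pm)$, and both differences $b'_\pm-a'_\pm$ are positive semidefinite. For feasible $\lambda$ and $c$, therefore,
$$\sum_\pm a_\pm\otimes a'_\pm\le\lambda\sum_\pm\big[b_\pm\otimes a'_\pm+c\otimes(b'_\pm-a'_\pm)\big]\le\lambda\sum_\pm b_\pm\otimes b'_\pm.$$
So $\xi(P,P')\le K_P(t)$, and Lemma 4 gives "$\le$" in (10).

*Step (II): Lower bound.* There are pairs with $\eta(P')=t$ (see §5.1), so the supremum is at least $\max\{\eta(P),t\}$. Let $0<\lambda<K_P(t)$, and identify $V_\omega$ with $\mathbb C^d$. Consider the convex cone
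$$\big\{(c+N_1,\ c+N_2,\ N_3-\lambda\theta c,\ N_4-\lambda\theta c):\ c,N_1,\dots,N_4\ge0\big\}.$$
It is closed, because it is the image of a closed convex cone under a linear map whose kernel meets that cone only at $0$. By the choice of $\lambda$, it does not contain $(b_+,\,b_-,\,\lambda b_+-a_+,\,\lambda b_--a_-)$.

Write a separating functional as $(\lambda G_+,\lambda G_-,F_+,F_-)$. Then
$$F_\pm,G_\pm\ge0,\qquad G_++G_-\ge\theta(F_++F_-),\qquad\sum_\pm\operatorname{Tr}F_\pm a_\pm>\lambda\sum_\pm\operatorname{Tr}(F_\pm+G_\pm)b_\pm.$$
Adding a small multiple of the identity to $G_\pm$ preserves the last inequality, and makes $G_\pm$ and $G_++G_--\theta(F_++F_-)$ positive definite. The forms $u_\pm=F_\pm^{\mathsf T}$ and $v_\pm=(F_\pm+G_\pm)^{\mathsf T}$ then satisfy the hypotheses of Lemma 10 for some $t'<t$. With $\psi=\sum_je_j\otimes\iota e_j$, the last inequality becomes
$$\sum_\pm(a_\pm\otimes a'_\pm)[\psi]>\lambda\sum_\pm(b_\pm\otimes b'_\pm)[\psi].$$

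Finally, mix $\sigma'$ with a small multiple of the maximally mixed state. As forms on matrices modulo $\mathbb CI$, the covariances $a'_\pm$ and $b'_\pm$ depend continuously on the input state, and $b'_\pm$ is positive definite. For a small enough perturbation we obtain a pair $P'$ with $\eta(P')<t$ and $\xi(P,P')>\lambda$. This proves (10).

*Step (III): The criterion.* If $\eta(P)=0$, then $a_\pm=0$ and both conditions hold. Otherwise (11) says that $K_P(\eta(P))\le\eta(P)$, which is necessary by (10).

Conversely, since $c\le b_\pm$, condition (11) implies $a_\pm\le tb_\pm+(1-t)c$ for all $t\in[\eta(P),1]$. Hence $K_P(t)\le t$ for these $t$. Given $P'$, apply (10) with $t=\max\{\eta(P),\eta(P')\}$. ∎

*Proof of Lemma 10.* Choose a basis $(f_k)$ of $\mathbb C^d$ that is orthogonal for both $v_+$ and $v_-$. Scale it so that
$$\omega'=\sum_k\Big(v_+[f_k]\,|k0\rangle\langle k0|+v_-[f_k]\,|k1\rangle\langle k1|\Big)$$
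is a state on $\mathbb C^d\otimes\mathbb C^2$. Put $\iota f_k=|k1\rangle\langle k0|$ and $\pi(Y)=\sum_k\langle k1|Y|k0\rangle f_k$. Then $\iota^\dagger b'_\pm\iota=v_\pm$. Discarding the other matrix entries of $Y\in V_{\omega'}$ gives
$$v_+[\pi(Y)]+v_-[\pi(Y^\dagger)]\le b'_+[Y].\tag{12}$$
Hence the form $w[Y]=u_+[\pi(Y)]+u_-[\pi(Y^\dagger)]$ satisfies $w\le b'_+$.

Take as input space $\mathbb M_{2d}$ with the Hilbert–Schmidt inner product, and let $\zeta=(\omega')^{1/2}$, a unit vector. The map $Y\mapsto Y\zeta$ is an isometry of $(V_{\omega'},b'_+)$ onto $\zeta^\perp$. So there is an operator $0\le C\le1$ with $C\zeta=\zeta$ and $\|C(Y\zeta)\|^2=w[Y]$ for $Y\in V_{\omega'}$. Define
$$\mathcal E'^\dagger(Y)=CL_YC+\operatorname{Tr}(\omega'Y)(1-C^2),\qquad\sigma'=|\zeta\rangle\langle\zeta|.$$
This map is unital and completely positive, and $\mathcal E'^\dagger(Y)\zeta=C(Y\zeta)$. It follows that $\mathcal E'(\sigma')=\omega'$, that $a'_+[Y]=w[Y]$, and that $a'_-[Y]=w[Y^\dagger]$.

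For $Y=\iota x$ we have $\pi(Y)=x$ and $\pi(Y^\dagger)=0$, so $\iota^\dagger a'_\pm\iota=u_\pm$. Moreover,
$$(a'_++a'_-)[Y]=(u_++u_-)[\pi(Y)]+(u_++u_-)[\pi(Y^\dagger)]\le t'(b'_++b'_-)[Y],$$
by the hypothesis and by (12) applied to $Y$ and to $Y^\dagger$. ∎

## 5 SDPI constants for special channels

### 5.1 Qubit depolarizing channel

Let $\mathcal E(\rho)=\epsilon\rho+(1-\epsilon)\operatorname{Tr}(\rho)I/2$ with $0\le\epsilon<1$. Let $\sigma=(I+\nu\sigma_Z)/2$ with $0\le\nu<1$. The basis $E_{10},\,E_{01},\,\sigma_Z-\epsilon\nu I$ of $V_\omega$ is orthogonal for all four forms $a_\pm,b_\pm$. On its first element,
$$a_\pm[E_{10}]=\frac{\epsilon^2(1\pm\nu)}2,\qquad b_\pm[E_{10}]=\frac{1\pm\epsilon\nu}2.$$
On $E_{01}$ the signs are reversed. On the third element, $a_\pm=\epsilon^2(1-\nu^2)$ and $b_\pm=1-\epsilon^2\nu^2$.

The pair is therefore co-Schwarz exactly when $\epsilon^2(1+\nu)\le1-\epsilon\nu$, that is, when $\epsilon(1+\nu)\le1$.

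We also read off $\eta_{\kappa_{\min}}=\epsilon^2$. Evaluating (11) on $E_{10}$ and using $c\le b_-$ gives the necessary condition
$$\nu\epsilon(1+2\epsilon)\le1+\epsilon.$$
It is also sufficient: take $c$ diagonal in this basis, with entries $\min\{b_+,b_-\}$. Requiring these conditions for all $\nu$ gives the last two rows of the table. The first row is well known and is included for comparison.

| Property, at every full-rank $\sigma$ | Range within $0\le\epsilon<1$ |
|---|---|
| PPT, equivalently entanglement-breaking | $\epsilon\le1/3$ |
| co-Schwarz | $\epsilon\le1/2$ |
| tensorizes with every pair for $\kappa_{\min}$ | $\epsilon\le1/\sqrt2$ |

In particular, Theorem 1(i) reaches beyond PPT channels.

### 5.2 A PPT qutrit channel

Let $0<\alpha<1/4$, $g=\sqrt{\alpha(1-4\alpha)}$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. For $z\in\mathbb C$, $x,y\in\mathbb C^2$ and $W\in\mathbb M_2$, define
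$$\mathcal E\begin{pmatrix}z&y^{\mathsf T}\\x&W\end{pmatrix}=\begin{pmatrix}(1-2\alpha)z+(1-4\alpha)\operatorname{Tr}W&g(y+Jx)^{\mathsf T}\\g(x+Jy)&\alpha(z+2\operatorname{Tr}W)I_2\end{pmatrix}.$$
This map preserves the trace. Its Choi matrix has the block pattern of the chessboard states of [17]. It is the direct sum of
$$\begin{pmatrix}1-2\alpha&g\operatorname{vec}(I_2)^{\mathsf T}\\g\operatorname{vec}(I_2)&2\alpha I_4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}\alpha I_2&gJ\\gJ^{\mathsf T}&(1-4\alpha)I_2\end{pmatrix}.$$
Both are positive semidefinite, by Schur complements. Transposing the input exchanges the orthogonal matrices $I_2$ and $J$ in the off-diagonal blocks, which does not affect positivity. Thus $\mathcal E$ is a PPT channel.

Take $\sigma=\sigma_0\operatorname{diag}(1,r,r)$ with $r>0$ and $\sigma_0=1/(1+2r)$. Then $\omega=\omega_0\operatorname{diag}(1,q,q)$, where $\omega_0q=\alpha(1+4r)\sigma_0$.

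The map $(x,y)\mapsto(x+Jy,\,y+Jx)$ is $\sqrt2$ times a unitary. The channel annihilates traceless blocks $W$, and it multiplies $\operatorname{diag}(-1,\frac12,\frac12)$ by $2\alpha$. By (3) and (4), the pair $P=(\mathcal E,\sigma)$ has
$$\eta_\kappa(P)=\max\Big\{2g^2\,\frac{\sigma_0\kappa(q)}{\omega_0\kappa(r)},\ \frac{4\alpha r\sigma_0}{(1+4r)\omega_0}\Big\}.\tag{13}$$

Fix a unit vector $u$ with $Ju=iu$. Let $U$ be the matrix with $x=u$ and all other blocks zero. Then
$$\mathcal E(U)=g(U+iU^{\mathsf T}),\qquad\mathcal E(U^{\mathsf T})=g(iU+U^{\mathsf T}).$$

**(The factor 2 is optimal.)** The map $\mathcal E\otimes\mathcal E$ multiplies $U\otimes U-U^{\mathsf T}\otimes U^{\mathsf T}$ by $2g^2$. Hence
$$\eta_\kappa(P\otimes P)\ge4g^4\,\frac{\sigma_0^2\,\kappa(q^2)}{\omega_0^2\,\kappa(r^2)}.$$
For $r<1$ choose $\kappa=(1-r^3)\kappa_{\min}+r^3\kappa_{\max}$, so that $x\kappa(x)\to r^3/2$ as $x\to0$. Let $\alpha\to0$ with $r$ fixed. The first term in (13) has a positive limit, while the second tends to $0$. Also $g^2\sigma_0/(\omega_0q)\to1/(1+4r)$. Therefore
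$$\liminf_{\alpha\to0}\frac{\eta_\kappa(P\otimes P)}{\eta_\kappa(P)}\ge\frac2{1+4r}\cdot\frac{\kappa(r)}{\kappa(r^2)}.$$
As $r\to0$, both $\kappa(r)$ and $\kappa(r^2)$ tend to $2$, so the right side tends to $2$. This completes the proof of Theorem 1(ii).

**(Violation with a partner, for the Bures weight.)** Now take $\kappa=\kappa_{\min}$ and $r=\alpha\to0$. Then $\sigma_0,\omega_0\to1$ and $q\sim g^2\sim\alpha$. By (13), $t:=\eta(P)\sim2\alpha$, so $\theta q\to1/2$.

Use coordinates $(z_1,z_2)$ for $X=z_1U+z_2U^{\mathsf T}$. Since $\mathcal E^\dagger(X)=g(z_1-iz_2)U+g(z_2-iz_1)U^{\mathsf T}$, we have
$$a_\pm[X]\ge\sigma_0g^2|z_1\mp iz_2|^2,\qquad b_+[X]=\omega_0(|z_1|^2+q|z_2|^2),\qquad b_-[X]=\omega_0(q|z_1|^2+|z_2|^2).$$
Let $X_+=(1,3i)$ and $X_-=(3,-i)$. If $0\le c\le b_\pm$, the cross terms cancel and
$$c[X_+]+c[X_-]=10\big(c[U]+c[U^{\mathsf T}]\big)\le20\,\omega_0q.$$
Evaluate the two constraints of Definition 8 at $X_+$ and $X_-$ respectively, and add them. This gives
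$$K_P(t)\ge\frac{16\,\sigma_0g^2}{\omega_0(1+9q+10\theta q)}\sim\frac83\alpha\sim\frac43t.$$
By Theorem 9, suitable partners violate (1) by a factor of at least $4/3-o(1)$. By Theorem 1(i), none of these partners is PPT, or even co-Schwarz.

## 6 Conclusion and outlook

The co-Schwarz inequality marks the exact limit of the QC theorem of Cao and Lu among closed classes. When all weights are allowed, the worst violation of tensorization on a closed class is either at most a factor $2$ or unbounded. Entanglement-breaking channels give no violation, and PPT qutrit channels come arbitrarily close to the factor $2$.

Two questions remain. Theorem 1(i) gives a sufficient condition on $\kappa$ for exact tensorization on co-Schwarz pairs, and §5.2 shows that some condition is needed, but we have not determined all such weights. Also, the proof of Theorem 9 uses the linearity of the arithmetic mean. It would be interesting to find an analogue of (10) for the weights strictly between $\kappa_{\min}$ and $\kappa_{\max}$.
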